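\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\hpb}{h_{\mathrm{PB}}}
\newcommand{\Spb}{\mathcal{S}_{\mathrm{PB}}}
\newcommand{\Dpb}{\mathcal{D}_{\mathrm{PB}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\Xt}{\overline{\mathcal{X}}}
\DeclareMathOperator{\interior}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{A short proof of input-to-state stability for approximate predictive control barrier functions on robustly invariant domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
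We give a short, self-contained proof of the input-to-state stability (ISS) theorem of Didier and Zeilinger for safety filters built from an approximate predictive control barrier function (PCBF). As in their analysis, the approximated function is a continuous control barrier function on a compact domain, the approximation error is uniformly bounded, and the domain is robustly positively invariant in closed loop. The proof iterates one scalar inequality and introduces a single comparison function in its last step. It needs neither class $\mathcal{K}$ bounds on the barrier function nor an ISS-Lyapunov theorem. We also verify the barrier property of the PCBF for large terminal weights, when the terminal barrier function is continuous and its safe set is interior to the tightened constraints. An example shows that ISS can fail without this interior condition.
\end{abstract}

\section{INTRODUCTION}
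A safety filter sits between a controller and a plant and corrects inputs that would endanger the state constraints. The predictive control barrier function (PCBF) of Wabersich and Zeilinger~\cite{WZ} yields a filter that also recovers from constraint violations, at the price of two optimal control problems per time step. In~\cite{D23,DZ}, the PCBF is replaced by an explicit approximation, so that only one step has to be predicted online.

The main guarantee for this scheme is due to Didier and Zeilinger~\cite[Theorem~5]{DZ}. Suppose that the PCBF is a control barrier function (CBF) and that its domain is robustly positively invariant in closed loop. Then the safe set is input-to-state stable (ISS) with respect to the approximation error and the disturbance.

Their proof passes through comparison functions at every stage. Two dyadic constructions provide class $\mathcal{K}$ lower and upper bounds~\cite[Lemmata~1 and~2]{DZ}, which convert one notion of CBF into another~\cite[Theorem~4]{DZ}. Class $\mathcal{K}$ moduli of continuity~\cite{Limon} then give a dissipation inequality. Finally, the ISS-Lyapunov theorem of Jiang and Wang~\cite{JW}, adapted to sets and difference inclusions, turns this inequality into a bound on trajectories.

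\textit{Contributions.} We prove the theorem without any of these results.
\begin{enumerate}
\item The proof rests on one inequality. For each level $\eta>0$ there is a $\delta>0$ such that, under errors and disturbances of size at most $\delta$, the CBF obeys
\[
h(x(k+1))\le\max\{\eta,\,h(x(k))-\delta\}.
\]
\item We treat the initial distance to the safe set, divided by $k+1$, as one more perturbation. Stability, convergence and robustness then become a single limit, and one function supplies both the transient bound and the gain. This function does not depend on the approximation.
\item The argument covers both branches of the filter, including inputs that pass its acceptance test without satisfying its decrease constraint.
\end{enumerate}
The CBF property of the PCBF, which~\cite{DZ} takes from~\cite{WZ}, is the starting point of both proofs. We state it as an explicit hypothesis, because it can fail, together with ISS, if the terminal safe set touches the boundary of the tightened constraints. We prove it when there is no such contact, the terminal CBF is continuous and the terminal weight is large.

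\textit{Related Work.} The closest result preceding~\cite{DZ} is~\cite[Theorem~2]{D23}, which gives convergence to a neighbourhood of the safe set for small errors and no disturbances. We follow~\cite{D23,DZ} in comparing the filtered input with an input that decreases the exact CBF. Bounding the decrease by a constant away from the target is the classical argument for Lyapunov's theorem. It appears in~\cite[Theorem~1]{DZ25} for a different, tube-based PCBF that is evaluated exactly.

The passage from $\epsilon$--$\delta$ statements to comparison functions is also classical, see~\cite{RR} and~\cite[Proposition~2.6]{Sontag21}, and so is the averaging that we use to smooth a monotone bound. Characterisations of ISS through stability and attractivity are given in~\cite{SW}, and the form of our transient bound is reminiscent of Sontag's lemma on $\mathcal{KL}$ functions~\cite{Sontag98}. We claim none of these devices. Our contribution is their arrangement into a direct proof.

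\textit{Structure.} Sections~\ref{sec:pre} and~\ref{sec:pcbf} describe the setting. Section~\ref{sec:main} contains the proof, and Section~\ref{sec:ex} the example. The CBF property of the PCBF is proved in the Appendix.

\textit{Notation.} We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_\cS$ for the distance from $x$ to a set $\cS$, and $\mathbf 1$ for the all-ones vector. Inequalities and maxima of vectors are taken entrywise. A function $\sigma:[0,\infty)\to[0,\infty)$ is of class $\mathcal K$ if it is continuous and strictly increasing with $\sigma(0)=0$. A function $\beta(r,k)$ is of class $\mathcal{KL}$ if it is of class $\mathcal K$ in $r$, and non-increasing with limit $0$ in $k$. We set $\|\mathbf w_k\|:=\max_{0\le j<k}\|w(j)\|$ and $\|\mathbf w_0\|:=0$.

\section{PRELIMINARIES}\label{sec:pre}
We study the system
\begin{equation}\label{eq:sys}
x(k+1)=f(x(k),u(k),w(k)),\qquad k\ge0,
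\end{equation}
where $f:\mathbb R^n\times\mathbb R^m\times\mathbb R^p\to\mathbb R^n$ is continuous and $w(k)$ is a disturbance. Inputs are restricted to a set $\cU$, and the state constraint is $c_x(x)\le0$ with $c_x:\mathbb R^n\to\mathbb R^{n_x}$.

\begin{assumption}[Constraints]\label{ass:sets}
The set $\cU$ is compact, $c_x$ is continuous, and $\{x\mid c_x(x)\le\xi\}$ is compact for every $\xi\ge0$.
\end{assumption}

\begin{definition}[Control barrier function~\cite{WZ,DZ}]\label{def:cbf}
Let $\cD\subset\mathbb R^n$ be compact. A continuous function $h:\cD\to\mathbb R$ is a CBF with safe set $\cS:=\{x\in\cD\mid h(x)\le0\}\neq\emptyset$ if there is a continuous $\Delta h:\cD\to\mathbb R$, positive on $\cD\setminus\cS$, with the following property. Every $x\in\cD$ has a successor $z=f(x,v,0)\in\cD$, with $v\in\cU$, such that
\begin{equation}\label{eq:cbf}
h(z)\le\begin{cases}h(x)-\Delta h(x)&\text{if }x\notin\cS,\\ 0&\text{if }x\in\cS.\end{cases}
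\end{equation}
\end{definition}

In~\cite[Definition~1]{DZ}, condition~\eqref{eq:cbf} is written with an infimum over $v$. The two forms agree, since $h$ is continuous and $\{v\in\cU\mid f(x,v,0)\in\cD\}$ is compact.

\section{PRELIMINARIES ON THE APPROXIMATE PCBF}\label{sec:pcbf}
\subsection{Predictive Control Barrier Function}
Fix a horizon $N\ge1$ and tightenings $0=\Delta_0<\dots<\Delta_{N-1}$. The violation of the $i$th tightened constraint is
\[
\ell_i(x):=\|\max\{0,\,c_x(x)+\Delta_i\mathbf 1\}\|,
\]
and the tightest constraint set is $\Xt:=\{x\mid\ell_{N-1}(x)=0\}$.

\begin{assumption}[Terminal CBF]\label{ass:term}
For some $\gamma_f>0$, the function $h_f:\mathbb R^n\to\mathbb R$ is a CBF on $\cD_f:=\{x\mid h_f(x)\le\gamma_f\}$, and its safe set satisfies $\cS_f\subseteq\Xt$.
\end{assumption}

Let $V:=\max\{0,h_f\}$ and let $\alpha_f>0$ be a terminal weight. After elimination of its slack variables, the PCBF of~\cite{WZ} reads
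\begin{equation}\label{eq:pcbf}
\hpb(x):=\min_{u_0,\dots,u_{N-1}\in\cU}\ \sum_{i=0}^{N-1}\ell_i(x_i)+\alpha_fV(x_N),
\end{equation}
where $x_0=x$ and $x_{i+1}=f(x_i,u_i,0)$. Its domain is $\Dpb:=\{x\mid\hpb(x)\le\alpha_f\gamma_f\}$ and its safe set is $\Spb:=\{x\mid\hpb(x)=0\}$.

\begin{proposition}[{cf.~\cite[Theorem~III.6]{WZ}}]\label{prop:pcbf}
Let Assumptions~\ref{ass:sets} and~\ref{ass:term} hold, with $h_f$ continuous on $\mathbb R^n$ and $\cS_f\subseteq\interior\Xt$. For all sufficiently large $\alpha_f$, the function $\hpb$ is a CBF on $\Dpb$ with safe set $\Spb$.
\end{proposition}

This is the nominal result on which~\cite{DZ} builds, with the interior condition made explicit. The Appendix contains a proof.

\subsection{Approximate Safety Filter}
From now on, $h$ is any CBF with domain $\cD$ and safe set $\cS$. The case of~\cite[Theorem~5]{DZ} is $h=\hpb$.

\begin{assumption}[Approximation]\label{ass:err}
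The function $\hat h:\mathbb R^n\to\mathbb R$ is continuous, and $|h-\hat h|\le\epsilon_h$ on $\cD$.
\end{assumption}

The largest achievable decrease of $\hat h$ is
\[
\Delta\hat h(x):=\max_{v\in\cU}\big(\hat h(x)-\hat h(f(x,v,0))\big).
\]
Fix $c_\Delta\in(0,1]$, and put $\theta(x):=c_\Delta$ if $\Delta\hat h(x)\ge0$ and $\theta(x):=1$ otherwise. At the state $x$, the filter~\cite[Algorithm~1]{DZ} receives an arbitrary proposed input $u_{\mathrm p}$ and acts as follows.
\begin{enumerate}
\item[(a)] If $u_{\mathrm p}\in\cU$ and $\hat h(f(x,u_{\mathrm p},0))\le0$, it applies $u=u_{\mathrm p}$.
\item[(b)] Otherwise, it applies an input $u\in\cU$ closest to $u_{\mathrm p}$ among those with
\begin{equation}\label{eq:filter}
\hat h(f(x,u,0))\le\hat h(x)-\theta(x)\Delta\hat h(x).
\end{equation}
\end{enumerate}
The feasible set in (b) is compact and contains the maximisers defining $\Delta\hat h(x)$, so the filter always returns an input. A \emph{closed-loop trajectory} is any solution of~\eqref{eq:sys} under this filter with $x(0)\in\cD$.

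\begin{assumption}[Robust positive invariance]\label{ass:rpi}
The disturbances lie in a compact set $\cW$ containing $0$.\footnote{The case $0\notin\cW$ is trivial. Then $w_{\min}:=\min_{w\in\cW}\|w\|>0$, and the estimate~\eqref{eq:main} below holds on the invariant set $\cD$ with $\sigma(s)=\max\{1,R/w_{\min}\}\,s$, where $R:=\max_{x\in\cD}\|x\|_\cS$.} Moreover, $f(x,u,w)\in\cD$ for all $x\in\cD$, all $w\in\cW$ and every input $u$ that the filter may apply at $x$.
\end{assumption}

As in~\cite{DZ}, both the approximation error and the disturbance are regarded as inputs of the closed loop.

\begin{definition}[ISS]\label{def:iss}
The closed loop is ISS in $\cD$ with respect to $\cS$ if there are $\beta\in\mathcal{KL}$ and $\sigma\in\mathcal K$, independent of $\hat h$ and $\epsilon_h$, such that
\[
\|x(k)\|_\cS\le\beta(\|x(0)\|_\cS,k)+\sigma(\max\{\epsilon_h,\|\mathbf w_k\|\})
\]
for every closed-loop trajectory and every $k\ge0$.
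\end{definition}

This estimate includes the invariance of $\cS$ when both inputs vanish.

\section{MAIN THEORETICAL ANALYSIS}\label{sec:main}
Throughout this section, $f$, $\cU$, $c_\Delta$ and the CBF $h$ are fixed. No constant depends on $\hat h$, $\epsilon_h$, $\cW$ or the proposed inputs. We first bound one step of the closed loop and then iterate.

\subsection{One Step of the Filter}
\begin{lemma}\label{lem:step}
For every $\eta>0$ there is a $\delta>0$ with the following property. Under Assumptions~\ref{ass:sets}, \ref{ass:err} and~\ref{ass:rpi} with $\epsilon_h\le\delta$, every closed-loop step $x^+=f(x,u,w)$ with $x\in\cD$ and $\|w\|\le\delta$ satisfies
\begin{equation}\label{eq:step}
h(x^+)\le\max\{\eta,\,h(x)-\delta\}.
\end{equation}
\end{lemma}

\begin{proof}
The compact set $\{x\in\cD\mid h(x)\ge\eta/2\}$ does not meet $\cS$, so $c_\Delta\Delta h\ge4\mu$ on it for some $\mu\in(0,\eta/6]$. The function $h\circ f$ is uniformly continuous on the compact set of triples $(x,u,w)$ with $x\in\cD$, $u\in\cU$, $\|w\|\le1$ and $f(x,u,w)\in\cD$. Choose $0<\delta\le\min\{1,\mu\}$ such that its values at two such triples within distance $\delta$ differ by at most $\mu$.

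Now consider a step as in the statement. Let $y:=f(x,u,0)$, and let $z$ be the successor of $x$ from~\eqref{eq:cbf}. The points $x$, $y$, $z$ and $x^+$ all lie in $\cD$. With $\theta:=\theta(x)\in[c_\Delta,1]$, we have
\[
(1-\theta)h(x)+\theta h(z)\le M:=\max\{\eta/2,\,h(x)-4\mu\}.
\]
Indeed, if $h(x)\ge\eta/2$, the left side is at most $h(x)-c_\Delta\Delta h(x)$. Otherwise, both $h(x)$ and $h(z)$ are below $\eta/2$.

In branch (a), $\hat h(y)\le0\le M$. In branch (b), \eqref{eq:filter} and $\Delta\hat h(x)\ge\hat h(x)-\hat h(z)$ give
\[
\hat h(y)\le(1-\theta)\hat h(x)+\theta\hat h(z)\le M+\epsilon_h.
\]
In both branches, $h(y)\le M+2\epsilon_h\le M+2\mu$. Hence
\[
h(x^+)\le M+3\mu\le\max\{\eta,\,h(x)-\mu\},
\]
and~\eqref{eq:step} follows from $\delta\le\mu$.
\end{proof}

\subsection{ISS of the Closed Loop}
\begin{theorem}\label{thm:main}
Let $h$ be a CBF on $\cD$ with safe set $\cS$, and let Assumption~\ref{ass:sets} hold. There is a $\sigma\in\mathcal K$ such that, whenever Assumptions~\ref{ass:err} and~\ref{ass:rpi} hold, every closed-loop trajectory satisfies
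\begin{equation}\label{eq:main}
\|x(k)\|_\cS\le\sigma\Big(\max\Big\{\frac{\|x(0)\|_\cS}{k+1},\,\epsilon_h,\,\|\mathbf w_k\|\Big\}\Big)
\end{equation}
for all $k\ge0$. In particular, the closed loop is ISS, with gain $\sigma$ and $\beta(r,k)=\sigma(r/(k+1))$.
\end{theorem}

\begin{proof}
Denote the maximum in~\eqref{eq:main} by $s_k$. For $s\ge0$, let
\[
\omega(s):=\sup\{\|x(k)\|_\cS\mid s_k\le s\},\qquad\sup\emptyset:=0.
\]
The supremum runs over all $(\hat h,\epsilon_h,\cW)$ satisfying the assumptions, all their closed-loop trajectories and all $k$. The function $\omega$ is non-decreasing, and it is bounded because trajectories stay in $\cD$.

\textit{1) $\omega(s)\to0$ as $s\to0$.} Let $\rho>0$. Since $h$ is positive on the compact set $\{x\in\cD\mid\|x\|_\cS\ge\rho\}$, it exceeds some $\eta>0$ there. Likewise, $\|x\|_\cS$ exceeds some $r>0$ on the compact set $\{x\in\cD\mid h(x)\ge\eta\}$. Thus, for $x\in\cD$,
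\begin{equation}\label{eq:levels}
\|x\|_\cS\le r\ \Longrightarrow\ h(x)\le\eta\ \Longrightarrow\ \|x\|_\cS<\rho.
\end{equation}
Take $\delta$ from Lemma~\ref{lem:step} and an integer $K\ge1$ with $K\delta\ge\max_\cD h$. Suppose that $s_k\le\min\{\delta,r/K\}$. Then~\eqref{eq:step} applies to the first $k$ steps, and induction gives
\[
h(x(k))\le\max\{\eta,\,h(x(0))-k\delta\}.
\]
If $k\ge K$, then $h(x(0))-k\delta\le0$. If $k<K$, then $\|x(0)\|_\cS\le(k+1)s_k\le r$, so $h(x(0))\le\eta$. In either case $h(x(k))\le\eta$, and~\eqref{eq:levels} yields $\|x(k)\|_\cS<\rho$. Therefore $\omega(s)\le\rho$ for all $s\le\min\{\delta,r/K\}$.

\textit{2) Averaging.} Put
\[
\sigma(s):=s+\int_1^2\omega(ts)\,dt.
\]
As $\omega$ is non-decreasing, $\sigma$ is strictly increasing and $\omega(s)\le\sigma(s)\le s+\omega(2s)$. By 1), $\sigma$ vanishes and is continuous at $0$. For $s>0$ it equals $s+s^{-1}\int_s^{2s}\omega(t)\,dt$, which is continuous. Hence $\sigma\in\mathcal K$, and $\|x(k)\|_\cS\le\omega(s_k)\le\sigma(s_k)$.
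\end{proof}

Taking $h=\hpb$ gives the theorem of Didier and Zeilinger.

\begin{corollary}[{\cite[Theorem~5]{DZ}}]\label{cor:main}
Let Assumptions~\ref{ass:sets} and~\ref{ass:term} hold, and let $\alpha_f$ be such that $\hpb$ is a CBF on $\Dpb$, for instance as in Proposition~\ref{prop:pcbf}. If Assumptions~\ref{ass:err} and~\ref{ass:rpi} hold with $h=\hpb$ and $\cD=\Dpb$, then the closed loop is ISS in $\Dpb$ with respect to $\Spb$.
\end{corollary}

The condition on $\alpha_f$ is not repeated in the statement of~\cite[Theorem~5]{DZ}, but its proof uses it through~\cite[Corollary~1]{DZ}. Section~\ref{sec:ex} shows that it cannot be omitted.

\begin{remark}
Branch (a) needs its own line in the proof of Lemma~\ref{lem:step}. If $\hat h(x)<0\le\Delta\hat h(x)$, an input with $\hat h(f(x,u,0))=0$ is accepted although it violates~\eqref{eq:filter}. Note also that $h$ may be negative on $\cS$, as the continuous extension in~\cite[Section~IV-B]{DZ} may be. Finally, the factor $1/(k+1)$ in~\eqref{eq:main} is not a convergence rate, since $\sigma$ may be steep near $0$.
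\end{remark}

\begin{remark}
The same lemma gives a sufficient condition for Assumption~\ref{ass:rpi}. Suppose that $h$ is continuous on $\mathbb R^n$ and $\cD=\{x\mid h(x)\le\gamma\}$ with $\gamma>0$, as in Proposition~\ref{prop:pcbf}. Suppose also that $|h-\hat h|\le\epsilon_h$ holds on $f(\cD,\cU,0)$ as well as on $\cD$. The proof of Lemma~\ref{lem:step} then no longer needs $y,x^+\in\cD$, because $h\circ f$ is uniformly continuous on all of $\cD\times\cU\times\{w\mid\|w\|\le1\}$. With $\eta=\gamma$, it shows that $x^+\in\cD$ whenever $\epsilon_h\le\delta$ and $\|w\|\le\delta$.
\end{remark}

\section{EXAMPLE}\label{sec:ex}
We show that Assumptions~\ref{ass:sets}--\ref{ass:rpi} alone, imposed on $\hpb$ without the CBF property, do not imply ISS for any terminal weight. Take the scalar system $f(x,u,w)=ux+w$ with $\cU=\{1/2,1\}$ and $\cW=\{0\}$. Let $N=1$, $h_f(x)=x^2$, $\gamma_f=1$ and
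\[
c_x(x)=|x|\big(2+\cos(\pi\log_2|x|)\big),\qquad c_x(0)=0.
\]
Assumptions~\ref{ass:sets} and~\ref{ass:term} hold with $\Delta h_f(x)=3x^2/4$ and $\cS_f=\Xt=\{0\}$, so only the interior condition of Proposition~\ref{prop:pcbf} fails. We have $\hpb(x)=c_x(x)+\alpha_fx^2/4$ and $\Spb=\{0\}$.

Choose $\hat h=\hpb$ and $\epsilon_h=0$. Since $u=1$ is available, $\Delta\hat h\ge0$. Thus $\hpb$ never increases in closed loop, and $\Dpb$ is invariant. At $x=2^{-j}$ with $j$ odd,
\[
\hpb(x/2)-\hpb(x)=\tfrac12x-\tfrac3{16}\alpha_fx^2.
\]
For any $\alpha_f$ and all large odd $j$, this difference is positive and $x\in\Dpb\setminus\Spb$. At such a state, branch (a) accepts no input and branch (b) admits only $u=1$. The state never moves, so the closed loop is not ISS.

\section{CONCLUSION}
On a compact, robustly positively invariant domain, ISS of the approximate filter follows directly from the definition of a CBF. Above any positive level, small perturbations leave a fixed decrease per step. Iterating this decrease and averaging the resulting worst-case bound gives the ISS estimate of~\cite{DZ} with one comparison function. That function is not explicit, and numerical gains would require quantitative information on the CBF and the dynamics.

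\appendix[Proof of Proposition~\ref{prop:pcbf}]
We use the shifted input sequence of~\cite{WZ}. Taking the best achievable decrease as the decrease function makes its continuity automatic, so only its sign has to be checked.

\textit{1) Continuity and compactness.} The cost in~\eqref{eq:pcbf} is continuous in the initial state and the inputs, and $\cU$ is compact. Hence the minimum is attained, and both $\hpb$ and
\begin{equation}\label{eq:dh}
\Delta\hpb(x):=\hpb(x)-\min_{v\in\cU}\hpb(f(x,v,0))
\end{equation}
are continuous on $\mathbb R^n$. Since $\ell_0\le\hpb$, the closed sets $\Spb\subseteq\Dpb$ lie in the compact set $\{x\mid c_x(x)\le\alpha_f\gamma_f\mathbf 1\}$. A state in $\cS_f$ can be kept in $\cS_f$, where $V$ and all $\ell_i$ vanish. Thus $\Spb\supseteq\cS_f\neq\emptyset$.

\textit{2) Terminal weight.} For $x\in\cD_f$, let $z$ be the successor given by~\eqref{eq:cbf} for $h_f$. If $x\in\cS_f$, then $V(z)=V(x)=0$. Otherwise,
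\[
V(x)-V(z)\ge\min\{h_f(x),\Delta h_f(x)\}>0.
\]
The compact set $\mathcal C:=\cD_f\setminus\interior\Xt$ does not meet $\cS_f$, so this continuous lower bound stays above a positive constant on $\mathcal C$. The function $\ell_{N-1}$ is bounded on $\mathcal C$ and vanishes on $\cD_f\setminus\mathcal C$. For all large $\alpha_f$, we therefore have
\begin{equation}\label{eq:term}
\ell_{N-1}(x)+\alpha_fV(z)\le\alpha_fV(x)\qquad\forall x\in\cD_f,
\end{equation}
with strict inequality whenever $V(x)>0$.

\textit{3) Decrease.} Let $x\in\Dpb$, and let $x_0,\dots,x_N$ be an optimal trajectory in~\eqref{eq:pcbf}. Then $V(x_N)\le\gamma_f$, so $x_N\in\cD_f$. Dropping $x_0$, appending the successor of $x_N$ from 2) and using~\eqref{eq:term} gives
\[
\hpb(x_1)\le\sum_{i=1}^{N-1}\ell_{i-1}(x_i)+\alpha_fV(x_N)\le\hpb(x).
\]
The first inequality is strict if $V(x_N)>0$. The second is strict if $\ell_i(x_i)>0$ for some $i$, because $\ell_0(x_0)$ has been dropped and $\ell_{i-1}\le\ell_i$, strictly wherever $\ell_i>0$. Hence $\Delta\hpb\ge0$ on $\Dpb$ and $\Delta\hpb>0$ on $\Dpb\setminus\Spb$. A minimiser in~\eqref{eq:dh} then gives a successor that lies in $\Dpb$ and satisfies~\eqref{eq:cbf}. \hfill$\square$

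\begin{thebibliography}{10}

\bibitem{WZ}
K.~P. Wabersich and M.~N. Zeilinger, ``Predictive control barrier functions: Enhanced safety mechanisms for learning-based control,'' \emph{IEEE Trans. Autom. Control}, vol.~68, no.~5, pp. 2638--2651, 2023.

\bibitem{D23}
A.~Didier, R.~C. Jacobs, J.~Sieber, K.~P. Wabersich, and M.~N. Zeilinger, ``Approximate predictive control barrier functions using neural networks: A computationally cheap and permissive safety filter,'' in \emph{Proc. European Control Conference}, 2023, arXiv:2211.15104.

\bibitem{DZ}
A.~Didier and M.~N. Zeilinger, ``Approximate predictive control barrier function for discrete-time systems,'' arXiv:2411.11610, 2024.

\bibitem{Limon}
D.~Limon \emph{et al.}, ``Input-to-state stability: A unifying framework for robust model predictive control,'' in \emph{Nonlinear Model Predictive Control}, Springer, 2009, pp. 1--26.

\bibitem{JW}
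Z.-P. Jiang and Y.~Wang, ``Input-to-state stability for discrete-time nonlinear systems,'' \emph{Automatica}, vol.~37, no.~6, pp. 857--869, 2001.

\bibitem{DZ25}
A.~Didier and M.~N. Zeilinger, ``A multiobjective approach to robust predictive control barrier functions for discrete-time systems,'' arXiv:2503.19485, 2025.

\bibitem{RR}
J.~B. Rawlings and M.~J. Risbeck, ``On the equivalence between statements with $\epsilon$-$\delta$ and $K$-functions,'' TWCCC Tech. Rep. 2015-01, version of May 2017.

\bibitem{Sontag21}
E.~D. Sontag, ``Remarks on input to state stability of perturbed gradient flows, motivated by model-free feedback control learning,'' arXiv:2108.02632, 2021.

\bibitem{SW}
E.~D. Sontag and Y.~Wang, ``New characterizations of input-to-state stability,'' \emph{IEEE Trans. Autom. Control}, vol.~41, no.~9, pp. 1283--1294, 1996.

\bibitem{Sontag98}
E.~D. Sontag, ``Comments on integral variants of ISS,'' \emph{Syst. Control Lett.}, vol.~34, pp. 93--100, 1998.

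\end{thebibliography}
\end{document}
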